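# Optimal rates for the alternating Halpern-Mann iteration in a given Busemann space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leuştean and Pinto estimated the residuals of the alternating Halpern-Mann iteration in terms of a modulus of uniform convexity. For the parameters $\alpha_n=2/(n+2)$ and $\beta_n=\beta\in(0,1)$, we find the exact order inside every Busemann space. Up to constants depending only on $\beta$, the worst ratio of the $n$-th residual to the initial distance from a common fixed point is the inverse modulus of convexity at $1/(n+1)$. No method built from the two mappings and convex combinations achieves a ratio of smaller order.

For a fixed bound on the initial distance there is a gap: uniform rates are linear in $\mathbb R$-trees and at least quadratic in every other $W$-hyperbolic space. In Busemann spaces with extendable geodesics we find the order of the iteration for each such bound. In real hyperbolic space, another method has a better dependence on the bound.

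## 1 Introduction

Let $X$ be a $W$-hyperbolic space, and let $T,U$ be nonexpansive self-mappings of a convex set $C\subseteq X$ with a common fixed point $p$. For $x_0,u\in C$ and parameters $\alpha_n,\beta_n\in[0,1]$, the alternating Halpern-Mann iteration of Dinis and Pinto [5] is
$$y_n=(1-\alpha_n)Tx_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)Uy_n+\beta_ny_n.\tag{1}$$
We measure its progress by the *residual*
$$\rho(w)=\max\{d(w,Tw),d(w,Uw)\},$$
and we write $K$ for an upper bound on $d(x_0,p)$ and $d(u,p)$. The *standard parameters*, with their associated constant $\Lambda\ge2$, are
$$\alpha_n=\frac2{n+2},\qquad \beta_n=\beta\in(0,1),\qquad \Lambda=\left\lceil\max\left\{\frac1\beta,\frac1{1-\beta}\right\}\right\rceil.\tag{2}$$

Leuştean and Pinto [10] studied (1) in $UCW$-hyperbolic spaces $(X,\eta)$. For the parameters (2), their results give $d(y_n,Uy_n)\le\frac1{k+1}$ after a number of steps of order
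$$K(k+1)\Big/\eta\Big(K,\frac1{K(k+1)}\Big).$$
They remove the factor $K(k+1)$ when $\eta(r,\varepsilon)/\varepsilon$ increases with $\varepsilon$, and so reach the order $K^2(k+1)^2$ in CAT(0) spaces. Pischke and Powell [14] later treated a stochastic version, with rates of order $q$ in normed spaces whose modulus has power type $q$.

For a single mapping, linear rates hold in all $W$-hyperbolic spaces [15, 3], and lower bounds of the same order are known in Hilbert and normed spaces [11, 13, 4]. Those lower bounds do not tell us whether the slower rates for two mappings are necessary, or in which spaces. The problem considered here is

> *to find, for a prescribed space $X$, the best rates of $T$- and $U$-asymptotic regularity that hold in $X$.*

We prove the following. The upper bounds for (1), and both bounds in item 4, use the parameters (2).

1. In every Busemann space, the worst value of $\max\{\rho(x_n),\rho(y_n)\}/K$ is comparable to the inverse modulus of convexity at $\frac1{n+1}$ (Theorem 3.1). Among $W$-hyperbolic spaces, this value tends to $0$ exactly in the $UCW$-hyperbolic ones (Corollary 3.2).
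2. For fixed $K$, uniform rates are linear in $\mathbb R$-trees and at least quadratic in every other $W$-hyperbolic space (Theorem 3.3). Thus the exponent $2$ of [10] is optimal in *each* CAT(0) space that is not an $\mathbb R$-tree.
3. For every monotone modulus with $\eta(r,\varepsilon)\le\varepsilon^2/16$, we find the best rate that depends on the space only through $\eta$, up to constant factors in its value and its argument (Theorem 3.4).
4. In Busemann spaces with extendable geodesics, the worst residual of (1) for a given $K$ is determined, up to constants, by the modulus at radius $K$ (Theorem 3.6).
5. In real hyperbolic space, for $K\ge1$, the best rate of (1) has order $K(k+1)^2$. Another method finds a point with residual at most $\frac1{k+1}$ in $O(K(k+1)+(k+1)^2\ln(k+2))$ steps (Proposition 3.7).

The lower bounds in items 1–3 hold for all parameter sequences, and indeed for every method that uses only $T$, $U$ and convex combinations. They are worst-case bounds, so the mappings may depend on the number of steps.

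Our examples imitate the familiar slow convergence of alternating projections between two nearly parallel lines. The difficulty is to find a substitute for these lines in an arbitrary space, where geodesics issuing from a point may stay together for a long time and then separate quickly. Item 2 is analogous to Nordlander's theorem [12], by which the modulus of a normed space of dimension at least two is at most quadratic. Lemma 2.2(iii) and the regularized modulus in item 3 are modelled on Figiel's results [6] about $\delta(\varepsilon)/\varepsilon$ and $\delta(\varepsilon)/\varepsilon^2$ for the modulus $\delta$ of a norm.

We end the introduction with the quantitative notions used below. A function $\Phi:\mathbb N\to\mathbb N$ is a *rate of $U$-asymptotic regularity* of $(z_n)$ if $d(z_n,Uz_n)\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. It is a *joint rate* if the same holds with $\rho(z_n)$ in place of $d(z_n,Uz_n)$. A tuple $(C,T,U,x_0,u,p)$ as above is an *instance*, and its *size* is $\max\{d(x_0,p),d(u,p)\}$. For real $K>0$, a rate is *$K$-uniform in $X$* if it holds for all instances in $X$ of size at most $K$.

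## 2 Preliminaries

### 2.1 Busemann spaces and their moduli

A *$W$-hyperbolic space* [7] is a metric space with an operation $W(x,y,\lambda)$, $\lambda\in[0,1]$, such that

- (W1) $d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y)$;
- (W2) $d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y)$;
- (W3) $W(x,y,\lambda)=W(y,x,1-\lambda)$;
- (W4) $d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w)$.

We write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$. Its distances from $x$ and $y$ are $\lambda d(x,y)$ and $(1-\lambda)d(x,y)$. A set is *convex* if it is closed under $W$. Balls are convex by (W1), and the distance to a convex set is a convex function by (W4). All our spaces have at least two points.

A *Busemann space* is a uniquely geodesic $W$-hyperbolic space; see [1]. Its segments $[x,y]$ are convex, and $\lambda\mapsto d(a,(1-\lambda)x+\lambda y)$ is a convex function. It has *extendable geodesics* if every segment lies on an isometric copy of $\mathbb R$. It is an *$\mathbb R$-tree* if $[p,x]\cap[p,y]=\{p\}$ implies $p\in[x,y]$. In an $\mathbb R$-tree, each side of a triangle lies in the union of the other two [2].

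A *modulus of uniform convexity* is a function $\eta:(0,\infty)\times(0,2]\to(0,1]$ such that
$$d(a,x),d(a,y)\le r,\quad d(x,y)\ge\varepsilon r\quad\Longrightarrow\quad d\big(a,\tfrac12x+\tfrac12y\big)\le(1-\eta(r,\varepsilon))r.$$
It is *monotone* if it is nonincreasing in $r$. A $W$-hyperbolic space with a monotone modulus is called *$UCW$-hyperbolic*. Such spaces are uniquely geodesic [8, 9].

It is convenient to invert the modulus. For $r>0$ and $t\in(0,1]$, call $(a,x,y)$ an *$(r,t)$-triple* if
$$d(a,x),d(a,y)\le r\qquad\text{and}\qquad d\big(a,\tfrac12x+\tfrac12y\big)\ge(1-t)r.$$
With $\sup\emptyset=0$, put
$$\omega_X(r,t)=\sup\Big\{\frac{d(x,y)}r:\ (a,x,y)\text{ is an }(r,t)\text{-triple}\Big\},\qquad \omega_X(t)=\sup_{r>0}\omega_X(r,t).$$
Both functions are nondecreasing in $t$. In the next three lemmas, $X$ is a Busemann space.

**Lemma 2.1.**

(i) *The function $\omega_X(r,t)$ is nonincreasing in $r$. It is at least $2t$ if $X$ contains a segment of length $2r$. In particular, $\omega_X(t)\ge2t$.*

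(ii) *If $\eta$ is a monotone modulus of $X$ and $t<\eta(r,\varepsilon)$ for some $r$, then $\omega_X(t)\le\varepsilon$.*

(iii) *The space $X$ is $UCW$-hyperbolic if and only if $\omega_X(t)\to0$ as $t\to0$.*

*Proof.* (i) Take an $(r,t)$-triple, let $m$ be the midpoint of $[x,y]$, and let $0<\mu<1$. Apply $w\mapsto(1-\mu)m+\mu w$ to the three points. The images of $x,y$ have midpoint $m$ and distance $\mu d(x,y)$. By (W4), the three images form a $(\mu r,t)$-triple. For the second assertion, identify the segment with $[-r,r]$ and use the triple $(0,r,(1-2t)r)$.

(ii) For $r'\le r$ we have $t<\eta(r',\varepsilon)$, so $\omega_X(r',t)\le\varepsilon$. Part (i) covers the larger radii.

(iii) One direction follows from (ii). Conversely, if $\omega_X(t)<\varepsilon$, we may take $\eta(r,\varepsilon)=t$ for all $r$. ∎

**Lemma 2.2.** *Let $r>0$, $d(a,x),d(a,y)\le r$, $\Delta=r-d(a,[x,y])$ and $t\in(0,1]$.*

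(i) *For $\lambda\in[0,1]$, we have $r-d(a,(1-\lambda)x+\lambda y)\ge\min\{\lambda,1-\lambda\}\Delta$.*

(ii) *Let $\mu\in(0,1]$ and $r_\mu=r-(1-\mu)\Delta$. There are $x',y'$ with*
$$d(x',y')=\mu d(x,y),\qquad d(a,x'),d(a,y')\le r_\mu,\qquad d(a,[x',y'])\ge r_\mu-\mu\Delta.$$

(iii) *We have $d(x,y)\le\omega_X(t)\max\{r,\Delta/t\}$.*

(iv) *If geodesics are extendable and $r\le K$, then $d(x,y)\le\omega_X(K,t)\max\{K,\Delta/t\}$.*

*Proof.* (i) The left side is a nonnegative concave function of $\lambda$ with maximum $\Delta$.

(ii) Let $z\in[x,y]$ be nearest to $a$. Take $x'=(1-\mu)z+\mu x$ and $y'=(1-\mu)z+\mu y$, and use (W1).

(iii) If $\Delta\le tr$, then $(a,x,y)$ is an $(r,t)$-triple. If $\Delta=r$, then $d(x,y)\le2\Delta\le\omega_X(t)\Delta/t$. In the remaining case, continuity gives $\mu\in(0,1)$ with $\mu\Delta=tr_\mu$. Then $(a,x',y')$ is an $(r_\mu,t)$-triple, so $\mu d(x,y)\le\omega_X(t)r_\mu=\omega_X(t)\mu\Delta/t$.

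(iv) Apply (ii) with $\mu=K/\max\{K,\Delta/t\}$, and let $m'$ be the midpoint of $[x',y']$. Prolong $[m',a]$ beyond $a$ by the length $K-r_\mu$, reaching a point $a'$. Then $d(a',x'),d(a',y')\le K$ and $d(a',m')\ge K-\mu\Delta\ge(1-t)K$. Hence $\mu d(x,y)\le K\omega_X(K,t)$. ∎

By (i), an $(r,t)$-triple has $\Delta\le2tr$. Part (iii) therefore gives
$$\omega_X(2t)\le4\omega_X(t)\qquad(0<t\le1/2).\tag{3}$$

**Lemma 2.3.** *Put $c(s)=(1-s)x+sy$ and $f(s)=d(a,c(s))$. Let $0\le s<s'\le1$ and $0<r\le\min\{f(s),f(s')\}$. If $x'\in[a,c(s)]$ and $y'\in[a,c(s')]$ are at distance $r$ from $a$, then*
$$d(a,[x',y'])\ge r-\tfrac14(s'-s)\big(f'_-(s')-f'_+(s)\big).$$

*Proof.* Let $s_\lambda=(1-\lambda)s+\lambda s'$. By (W4), the point $(1-\lambda)x'+\lambda y'$ is within $(1-\lambda)f(s)+\lambda f(s')-r$ of $c(s_\lambda)$. Its distance from $a$ is thus at least
$$r-\big[(1-\lambda)f(s)+\lambda f(s')-f(s_\lambda)\big].$$
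Since $f$ is convex, the bracket is at most $\lambda(1-\lambda)(s'-s)(f'_-(s')-f'_+(s))$. ∎

### 2.2 Alternating Halpern-Mann iteration and hull methods

Given an instance in a $W$-hyperbolic space, define the convex hulls
$$H_0=\operatorname{co}\{x_0,u\},\qquad H_{n+1}=\operatorname{co}\big(H_n\cup T(H_n)\cup U(H_n)\big).$$
The set $H_n$ contains every point obtainable by $n$ rounds of evaluations of $T,U$ and any number of convex combinations, even with adaptively chosen weights. We call such procedures *hull methods*. For all parameters in (1), we have $x_n\in H_{2n}$ and $y_n\in H_{2n+1}$.

Taking suprema over the instances in $X$ of size at most $K$, put
$$L_X(K,n)=\sup\ \inf_{w\in H_n}\rho(w),\qquad A_X(K,n)=\sup\ \max\{\rho(x_n),\rho(y_n)\},$$
where $A_X$ refers to the parameters (2). The relative versions are
$$L_X(n)=\sup_{K>0}\frac{L_X(K,n)}K,\qquad A_X(n)=\sup_{K>0}\frac{A_X(K,n)}K.$$
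These two quantities and $\omega_X(t)$ are unchanged when the metric is rescaled. The function $L_X(K,n)$ is nonincreasing in $n$ and at most $2K$, and $L_X(K,2n)\le A_X(K,n)$.

Whatever the parameters, a $K$-uniform joint rate $\Phi$ of $(x_n)$ or of $(y_n)$ satisfies
$$L_X(K,2\Phi(k)+1)\le\frac1{k+1}.\tag{4}$$

For the parameters (2) and instances of size at most $K$, it is proved in [10, Lemma 2.4 and Proposition 3.4] that
$$d(x_n,p),\,d(y_n,p)\le K,\qquad d(x_n,x_{n+1})\le\frac{4K}{n+2}.\tag{5}$$
There $K$ is an integer; rescaling the metric gives (5) for real $K>0$. The next lemma is a variant of the estimates in the proof of [10, Proposition 3.5].

**Lemma 2.4.** *Let $X$ be a Busemann space. For the parameters (2) and every instance of size at most $K$,*
$$\max\{\rho(x_n),\rho(y_n)\}\le d(y_n,Uy_n)+\frac{8K}{n+2},\tag{6}$$
$$d(p,y_n)-d(p,[Uy_n,y_n])\le\frac{6\Lambda K}{n+2}.\tag{7}$$

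*Proof.* Put $h=4K/(n+2)$ and $e=d(y_n,Uy_n)$. By (1) and (5),
$$d(Tx_n,y_n)\le h,\qquad d(x_n,y_n)\le h+(1-\beta)e,\qquad d(x_n,Uy_n)\le h+\beta e.$$
Both $d(x_n,Tx_n)$ and $d(y_n,Ty_n)$ are at most $d(x_n,y_n)+h$. Also $d(x_n,Ux_n)\le d(x_n,Uy_n)+d(y_n,x_n)$. This proves (6).

By (W1) and (5),
$$d(p,y_n)\le d(p,x_n)+\alpha_nK\le d(p,x_{n+1})+\frac{6K}{n+2}.$$
Since $d(p,Uy_n)\le d(p,y_n)$, Lemma 2.2(i) gives (7). ∎

### 2.3 Test mappings

Our lower bounds use mappings that send a point towards one of two paths, according to its distance from $p$.

**Lemma 2.5.** *Let $X$ be $W$-hyperbolic, $r>0$, $\tau\ge0$ and $\mu\in(0,1]$. Let $\gamma_1,\gamma_2:[0,r]\to X$ be $1$-Lipschitz paths starting at $p$. Suppose that a convex set $S$ contains $\gamma_1(r),\gamma_2(r)$ and that $d(p,S)\ge r-\tau$. Put $C=X$, $x_0=u=\gamma_1(r)$, $g(w)=\min\{r,d(p,w)\}$ and*
$$Tw=(1-\mu)w+\mu\gamma_1(g(w)),\qquad Uw=(1-\mu)w+\mu\gamma_2(g(w)).$$
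*This is an instance of size at most $r$, and every $w\in H_n$ satisfies*
$$g(w)\ge r-(1+n\mu)\tau,\qquad \rho(w)\ge\frac\mu2\,d\big(\gamma_1(g(w)),\gamma_2(g(w))\big).$$

*Proof.* Both mappings fix $p$, and they are nonexpansive by (W4). For every $w\in X$,
$$d(\gamma_i(g(w)),S)\le r-g(w)\le\tau+d(w,S).$$
By convexity of $d(\cdot,S)$, both $d(Tw,S)$ and $d(Uw,S)$ are at most $d(w,S)+\mu\tau$. The sublevel sets of $d(\cdot,S)$ are convex, so induction gives $d(w,S)\le n\mu\tau$ on $H_n$. This proves the first inequality. The second follows from
$$d(w,Tw)+d(w,Uw)=\mu\,d(w,\gamma_1(g(w)))+\mu\,d(w,\gamma_2(g(w)))$$
and the triangle inequality. ∎

**Lemma 2.6.** *Let $X$ be $W$-hyperbolic and $K>0$.*

(i) *If $X$ is not a Busemann space, then for some instance of size at most $K$ the residual has a positive lower bound on $\bigcup_nH_n$.*

(ii) *If $X$ is a Busemann space containing a segment of length $K$, then $L_X(K,n)\ge K/(n+1)$. Hence $L_X(n)\ge1/(n+1)$ in every Busemann space.*

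*Proof.* (i) Take two distinct unit-speed geodesics with the same endpoints. After restricting them, we may assume that they are $\gamma_1,\gamma_2:[0,\ell]\to X$ and agree only at $0$ and $\ell$. Choose $0<r<\min\{K,\ell\}$. Apply Lemma 2.5 with $\mu=1$, $\tau=0$, and $S$ the closed ball of radius $\ell-r$ about $\gamma_1(\ell)$.

(ii) Let $\gamma:[0,K]\to X$ be a unit-speed geodesic, and let $h=K/(n+1)$. Put $p=\gamma(0)$, $x_0=u=\gamma(K)$ and
$$Tw=Uw=\gamma\big(\max\{0,\min\{K,d(p,w)\}-h\}\big).$$
Then $H_i\subseteq\gamma([K-ih,K])$ for $i\le n$, so $\rho=h$ on $H_n$. ∎

## 3 Main results

### 3.1 The optimal relative residual in a Busemann space

**Theorem 3.1.** *Let $X$ be a Busemann space, $n\in\mathbb N$ and $t=\frac1{n+1}$. Then*
$$\frac{\omega_X(t)}{36}\le L_X(n)\le64\,\omega_X(t),\qquad \frac{\omega_X(t)}{144}\le A_X(n)\le8\Lambda\,\omega_X(t).$$

*Proof.* *Upper bounds.* Consider an instance of size at most $K$. Lemma 2.2(iii) with $r=d(p,y_n)$, together with (7), gives $d(y_n,Uy_n)\le6\Lambda K\omega_X(t)$. This is trivially true if $y_n=p$. Moreover, $8/(n+2)\le4\omega_X(t)$ by Lemma 2.1(i). Thus (6) yields $A_X(n)\le8\Lambda\omega_X(t)$.

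Taking $\beta=\frac12$ and using (3), we also obtain $L_X(n)\le A_X(\lfloor n/2\rfloor)\le64\,\omega_X(t)$.

*Lower bounds.* Write $L=L_X(n)$, and let $(a,x,y)$ be an $(r,t)$-triple. After rescaling, $r=1$, and we must show that $d(x,y)\le36L$.

The segments $[a,x]$ and $[a,y]$ may separate too late to be useful in Lemma 2.5. We look instead for two paths on the surface formed by the midpoints between them. For $s,s'\in[0,1]$, put
$$c_1(s)=(1-s)a+sx,\qquad c_2(s')=(1-s')a+s'y,\qquad F(s,s')=\tfrac12c_1(s)+\tfrac12c_2(s'),$$
$$D(s,s')=d(c_1(s),c_2(s')),\qquad G(s,s')=d(a,F(s,s')).$$
In each variable, $D$ is $1$-Lipschitz, while $F$ and $G$ are $\frac12$-Lipschitz by (W4). By Rademacher's theorem, $D$ and $G$ are differentiable almost everywhere. Write $\partial=\partial_s+\partial_{s'}$. We claim that
$$\partial D\le4L\Big(1+\frac{8(1-\partial G)}t\Big)\tag{8}$$
at every interior point $(s,s')$ where both are differentiable.

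Fix such a point, and put $e=\partial D\le2$ and $\delta=1-\partial G\ge0$. If $\delta>\frac18$, the right side of (8) is at least $4L/t\ge4$, by Lemma 2.6(ii). So we may assume that $\delta\le\frac18$ and $e>0$.

For small $h>0$ and $\theta\in[0,h]$, define
$$p=F(s,s'),\quad \gamma_1(\theta)=F(s+2\theta,s'),\quad \gamma_2(\theta)=F(s,s'+2\theta),\quad z=F(s+2h,s'+2h).$$
The two paths are $1$-Lipschitz. Their endpoints $\gamma_1(h),\gamma_2(h)$ lie in the closed ball $S$ of radius $h$ about $z$. As $h\to0$,
$$d(p,z)\ge G(s+2h,s'+2h)-G(s,s')=2h(1-\delta)+o(h).$$
Therefore $d(p,S)\ge h-\tau$ for some $\tau$ with $0\le\tau\le2\delta h+o(h)$.

Next, apply the triangle inequality to the chain $c_1(s+2\theta)$, $\gamma_1(\theta)$, $\gamma_2(\theta)$, $c_2(s'+2\theta)$. It gives
$$d(\gamma_1(\theta),\gamma_2(\theta))\ge D(s+2\theta,s'+2\theta)-\tfrac12D(s+2\theta,s')-\tfrac12D(s,s'+2\theta)=e\theta+o(h),$$
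uniformly for $\theta\in[0,h]$.

Use Lemma 2.5 with radius $h$ and $\mu=(1+8\delta/t)^{-1}$. Since $n\le1/t$,
$$2\delta(1+n\mu)\le\frac14+\frac{2\delta}{t+8\delta}\le\frac12.$$
On $H_n$ we thus have $g\ge h/2-o(h)$, and hence $\rho\ge\mu eh/4-o(h)$. The instance has size at most $h$. Dividing by $h$ and letting $h\to0$ gives $L\ge\mu e/4$, which is (8).

Now put $\Psi=D+(32L/t)G$. By (8), $\partial\Psi\le4L+32L/t$ almost everywhere. Since $\Psi$ is Lipschitz, Fubini's theorem lets us integrate this inequality along almost every line parallel to the diagonal. For almost every $\theta\in(0,1)$ we get
$$\Psi(1,1-\theta)-\Psi(\theta,0)\le4L+32L/t.$$
Let $\theta\to0$. We have $\Psi(0,0)=0$, $D(1,1)=d(x,y)$ and $G(1,1)\ge1-t$. It follows that $d(x,y)\le36L$.

Finally, $A_X(n)\ge L_X(2n+1)\ge\omega_X(t/2)/36\ge\omega_X(t)/144$, by (3). ∎

The geometric hypothesis of [10] is therefore exactly what is needed for the relative residual to tend to zero.

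**Corollary 3.2.** *For a $W$-hyperbolic space $X$, the following are equivalent: $X$ is $UCW$-hyperbolic; $A_X(n)\to0$; $L_X(n)\to0$.*

*Proof.* For Busemann spaces, combine Theorem 3.1 with Lemma 2.1(iii). In any other space all three statements fail, the last two by Lemma 2.6(i). ∎

The instances in the proof of Theorem 3.1 are small. In a normed space they can be dilated, so that $L_X(K,n)=KL_X(n)$ and $A_X(K,n)=KA_X(n)$ for every $K$. In general, fixing $K$ is a separate problem, which we consider next.

### 3.2 A gap between linear and quadratic rates

**Theorem 3.3.** *Let $X$ be a $W$-hyperbolic space and $K>0$.*

(i) *If $X$ is an $\mathbb R$-tree, then for the parameters (2), $\lceil16\Lambda K(k+1)\rceil$ is a $K$-uniform joint rate of $(x_n)$ and $(y_n)$.*

(ii) *Otherwise there is $c_0>0$, depending on $X$ and $K$, such that*
$$L_X(K,n)\ge\frac{c_0}{\sqrt{n+1}}\qquad\text{for all }n\in\mathbb N.$$
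*Hence, for any parameters in (1), every $K$-uniform joint rate of $(x_n)$ or $(y_n)$ satisfies $\Phi(k)\ge\frac12c_0^2(k+1)^2-1$.*

*Proof.* (i) The midpoint $m$ of $[x,y]$ lies on $[a,x]$ or on $[a,y]$. So $d(a,x),d(a,y)\le r$ implies $d(a,m)\le r-\frac12d(x,y)$. Thus $\omega_X(t)=2t$, and Theorem 3.1 applies.

(ii) By Lemma 2.6(i), we may assume that $X$ is a Busemann space. Since it is not an $\mathbb R$-tree, there are $p,x,y$ with $[p,x]\cap[p,y]=\{p\}$ and $p\notin[x,y]$. Put
$$\ell=d(x,y),\qquad r=\min\{K,d(p,[x,y])\},\qquad c(s)=(1-s)x+sy,\qquad f(s)=d(p,c(s)).$$
Let $\sigma_s$ be the unit-speed geodesic from $p$ to $c(s)$. The numbers $\ell$, $r$ and $b=d(\sigma_0(r/2),\sigma_1(r/2))$ are positive.

For $s,s'\in[0,1]$, take $\lambda=r/(2f(s))\le\frac12$. By (W4), and since $f$ is $\ell$-Lipschitz,
$$\begin{aligned}d(\sigma_s(r/2),\sigma_{s'}(r/2))&\le d\big(\sigma_s(\lambda f(s)),\sigma_{s'}(\lambda f(s'))\big)+\lambda|f(s')-f(s)|\\&\le2\lambda\ell|s-s'|\le\ell|s-s'|.\end{aligned}$$

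We now cut the triangle into $j$ sectors and select one that is neither too narrow nor too curved. For $1\le i\le j$, put
$$b_i=d\big(\sigma_{(i-1)/j}(r/2),\sigma_{i/j}(r/2)\big),\qquad \tau_i=\frac1{4j}\Big(f'_-\big(\tfrac ij\big)-f'_+\big(\tfrac{i-1}j\big)\Big).$$
We have $b_i\le\ell/j$ and $\sum_ib_i\ge b$. Hence at least $bj/(2\ell)$ indices satisfy $b_i\ge b/(2j)$. Since $f$ is convex and $\ell$-Lipschitz, $\tau_i\ge0$ and $\sum_i\tau_i\le\ell/(2j)$. Some index therefore satisfies both
$$b_i\ge\frac b{2j}\qquad\text{and}\qquad\tau_i\le\frac{\ell^2}{bj^2}.$$

Choose $j=\lceil\ell\sqrt{2(n+1)/(br)}\rceil$, so that $(n+1)\tau_i\le r/2$. Let $\gamma_1,\gamma_2$ be the restrictions of $\sigma_{(i-1)/j},\sigma_{i/j}$ to $[0,r]$, and let $S=[\gamma_1(r),\gamma_2(r)]$. Lemma 2.3 gives $d(p,S)\ge r-\tau_i$.

By Lemma 2.5 with $\mu=1$, we have $g\ge r/2$ on $H_n$. The function $\theta\mapsto d(\gamma_1(\theta),\gamma_2(\theta))$ is nondecreasing by (W4). Thus
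$$L_X(K,n)\ge\frac{b_i}2\ge\frac b{4j}\ge\frac{c_0}{\sqrt{n+1}},\qquad\text{where }c_0=\frac b{4\big(1+\ell\sqrt{2/(br)}\big)}.$$
The assertion about rates follows from (4). ∎

### 3.3 The best rate for a given modulus

The rates in [10] depend on the space only through $\eta$. To describe the best rate of this kind, define
$$\eta^*(\varepsilon)=\varepsilon^2\sup\Big\{\frac{\eta(r,s)}{s^2}:\ r>0,\ 0<s\le\varepsilon\Big\}\qquad(0<\varepsilon\le2).$$

**Theorem 3.4.** *Let $\eta:(0,\infty)\times(0,2]\to(0,1]$ be nonincreasing in its first variable, with $\eta(r,\varepsilon)\le\varepsilon^2/16$. Let $K\ge1$ and $\varepsilon_k=\frac1{K(k+1)}$.*

(i) *For the parameters (2), $\lceil6\Lambda/\eta^*(\varepsilon_k/8)\rceil$ is a $K$-uniform joint rate of $(x_n)$ and $(y_n)$ in every $UCW$-hyperbolic space with modulus $\eta$.*

(ii) *For each $k$ with $\varepsilon_k\le\frac14$, there is a normed plane with modulus $\eta$ in which, for any parameters, every $K$-uniform joint rate of $(x_n)$ or $(y_n)$ satisfies*
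$$\Phi(k)\ge\frac1{4\eta^*(8\varepsilon_k)}-1.$$

*Proof.* (i) We first show that, for $0<t\le\frac14$ and every integer $j\ge1$,
$$\omega_X(t)\le2j\,\omega_X(4t/j^2)+8t.\tag{9}$$
After rescaling, consider a $(1,t)$-triple $(a,x,y)$, with $c$ and $f$ as in Lemma 2.3. Then $1-2t\le f\le1$, so the slopes of $f$ on $[\frac14,\frac34]$ lie in $[-8t,8t]$. Divide this interval into $j$ equal parts. One part $[s,s']$ satisfies $f'_-(s')-f'_+(s)\le16t/j$, and also $|f(s)-f(s')|\le4t/j$.

Apply Lemma 2.3 with $r=\min\{f(s),f(s')\}\in[\frac12,1]$. We obtain
$$d(a,[x',y'])\ge r-\frac{2t}{j^2}\ge\Big(1-\frac{4t}{j^2}\Big)r,\qquad d(x',y')\ge\frac{d(x,y)}{2j}-\frac{4t}j.$$
So $(a,x',y')$ is an $(r,4t/j^2)$-triple, and (9) follows.

Now let $\varepsilon=\varepsilon_k/8$, $n\ge6\Lambda/\eta^*(\varepsilon)$ and $t=6\Lambda/(n+2)$. Then $t<\eta^*(\varepsilon)\le\varepsilon^2/16$. Choose $r>0$ and $s\le\varepsilon$ with $ts^2/\varepsilon^2<\eta(r,s)$, and put $j=\lceil2\varepsilon/s\rceil\le3\varepsilon/s$. Then $4t/j^2<\eta(r,s)$. By Lemma 2.1(ii) and (9),
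$$\omega_X(t)\le2js+8t\le7\varepsilon.$$
Lemma 2.2(iii) and (7) give $d(y_n,Uy_n)\le K\omega_X(t)$. Since $8/(n+2)\le t\le\varepsilon$, inequality (6) bounds both residuals by $8K\varepsilon=\frac1{k+1}$.

(ii) Put $\varepsilon=2\varepsilon_k\le\frac12$, $\kappa=\sqrt{1-\varepsilon^2}$ and $\nu=\eta^*(4\varepsilon)/\varepsilon^2\in(0,1]$. With $|\cdot|$ denoting the Euclidean norm, define a norm on $\mathbb R^2$ by
$$\|v\|^2=(1-\nu)\max\{|v|,|v_1|/\kappa\}^2+\nu|v|^2.$$
It satisfies $|v|\le\|v\|\le|v|/\kappa$.

Suppose that $\|v\|,\|w\|\le1$, $\|v-w\|\ge s>0$ and $\|\frac{v+w}2\|=1-t$. Then $|v-w|^2\ge\frac34s^2$. The parallelogram law and the convexity of the first summand give
$$(1-t)^2\le1-\frac{3\nu s^2}{16},\qquad \kappa^2(1-t)^2\le\Big|\frac{v+w}2\Big|^2\le1-\frac{3s^2}{16}.$$
If $s\le4\varepsilon$, the first inequality yields $t\ge\nu s^2/16\ge\eta(r,s)$ for every $r$. If $s\ge4\varepsilon$, the second yields $2t+\varepsilon^2\ge3s^2/16$, so $t\ge s^2/16\ge\eta(r,s)$. Hence $\eta$ is a modulus of this plane.

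The paths $\gamma_{1,2}(\theta)=\theta(\kappa,\pm\varepsilon)$, $0\le\theta\le K$, have unit speed, and $\|\gamma_1(\theta)-\gamma_2(\theta)\|=2\varepsilon\theta$. Every point of $S=[\gamma_1(K),\gamma_2(K)]$ has norm at least
$$K\sqrt{1-\nu\varepsilon^2}\ge K\big(1-\eta^*(4\varepsilon)\big).$$
If $(n+1)\eta^*(4\varepsilon)<\frac12$, Lemma 2.5 with $\mu=1$ gives $L_X(K,n)>\varepsilon K/2=\frac1{k+1}$. Now apply (4). ∎

**Remark 3.5.** If a Busemann space is not an $\mathbb R$-tree, Theorems 3.1 and 3.3 show that $\omega_X(t)/\sqrt t$ has a positive lower bound. By Lemma 2.1(ii), each monotone modulus of the space then satisfies $\eta\le\varepsilon^2/16$ after multiplication by a positive constant.

The estimate $d(y_n,Uy_n)\le K\omega_X(t)$ in the proof of (i) does not use this normalization. For any monotone modulus and any $r>0$, it shows that $\lceil6\Lambda/\eta(r,\varepsilon_k)\rceil$ is a rate of $U$-asymptotic regularity of $(y_n)$. So, for the parameters (2), the factor $K(k+1)$ can be saved without the extra hypothesis of [10, Remark 3.7].

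### 3.4 Spaces with extendable geodesics

When geodesics extend, the anchor can be placed behind a prescribed triple, where it holds the iterates close to that triple.

**Theorem 3.6.** *Let $X$ be a Busemann space with extendable geodesics. For all $K>0$ and $n\in\mathbb N$,*
$$\frac K{8\Lambda}\,\omega_X\Big(K,\frac1{n+1}\Big)\le A_X(K,n)\le8\Lambda K\,\omega_X\Big(K,\frac1{n+1}\Big).$$

*Proof.* Put $t=\frac1{n+1}$. The upper bound is proved as in Theorem 3.1, using Lemma 2.2(iv) and $\omega_X(K,t)\ge2t$.

For the lower bound, recall that $\omega_X(K/2,t)\ge\omega_X(K,t)$. Take a $(K/2,t)$-triple whose last two points are at distance $\varepsilon K/2>0$. It suffices to prove that $A_X(K,n)\ge\varepsilon K/(8\Lambda)$.

The triple has $\Delta\le tK$. Lemma 2.2(ii) with $\mu=1/(2\Lambda)$ gives points $p,x,y$ such that, after possibly exchanging $x$ and $y$,
$$d(x,y)=\frac{\varepsilon K}{4\Lambda},\qquad d(p,y)\le r:=d(p,x)\le\frac K2,\qquad d(p,[x,y])\ge r-\tau,\quad\text{where }\tau=\frac{tK}{2\Lambda}.$$
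Extend $[p,x]$ to a unit-speed geodesic $\gamma_1:[0,K]\to X$. Let $\gamma_2:[0,r]\to X$ run from $p$ to $y$ at constant speed. Put $g(w)=\min\{r,d(p,w)\}$ and
$$T=\gamma_1\circ g,\qquad U=\gamma_2\circ g,\qquad x_0=u=\gamma_1(K).$$
This instance has size $K$. Writing $q=K-r\ge K/2$, we have $y_i=\gamma_1(s_i)$, where
$$s_i-r=\alpha_iq-(1-\alpha_i)(r-g(x_i))\le\alpha_iq.$$

We show by induction that $s_i\ge r$ for $i\le n$. Since $\alpha_0=1$, we have $s_0=K$. Suppose that $i<n$ and $s_i\ge r$. Then $Uy_i=y$ and $d(y_i,x)\le\alpha_iq$. By (W4), $x_{i+1}$ is within $\beta\alpha_iq$ of $[x,y]$, so $r-g(x_{i+1})\le\tau+\beta\alpha_iq$. Using $(1-\alpha_{i+1})\alpha_i\le\alpha_{i+1}$ and $\alpha_{i+1}\ge t$, we get
$$s_{i+1}-r\ge(1-\beta)\alpha_{i+1}q-\tau\ge0.$$

It follows that $Uy_n=y$ and $d(y_n,y)\ge s_n-r=d(y_n,x)$. Therefore $d(y_n,Uy_n)\ge\frac12d(x,y)=\varepsilon K/(8\Lambda)$. ∎

#### 3.4.1 Real hyperbolic spaces

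Let $\mathbb H$ be a real hyperbolic space of curvature $-1$ and finite dimension at least two. We use the hyperboloid model [2], in which $\cosh d(v,w)=-\langle v,w\rangle$. For the midpoint $m$ of $[x,y]$,
$$\cosh d(a,x)+\cosh d(a,y)=2\cosh\frac{d(x,y)}2\,\cosh d(a,m).\tag{10}$$

Theorem 3.1 says that (1) is optimal among hull methods for the relative residual. The next result shows that this optimality does not hold separately for each $K$ with constants independent of $K$.

**Proposition 3.7.** *Let $K\ge1$.*

(i) *Up to constants depending only on $\beta$, $A_{\mathbb H}(K,n)$ equals $\max\{\sqrt{K/(n+1)},K/(n+1)\}$. So for the parameters (2), the least $K$-uniform joint rate $\Phi$ common to $(x_n)$ and $(y_n)$ has $\Phi(k)+1$ of order $K(k+1)^2$.*

(ii) *There is a hull method that, for every instance in $\mathbb H$ of size at most $K$, finds a point with residual at most $\frac1{k+1}$ within $24K(k+1)+O((k+1)^2\ln(k+2))$ rounds. The implied constant is absolute.*

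*Proof.* (i) By (10),
$$\ln\cosh\big(\tfrac12K\omega_{\mathbb H}(K,t)\big)=\ln\cosh K-\ln\cosh((1-t)K),$$
the supremum defining $\omega_{\mathbb H}(K,t)$ being attained by an isosceles triangle. The function $\ln\cosh$ is convex and $1$-Lipschitz, and it vanishes at $0$. Hence the right side lies between $tK\ln\cosh1$ and $tK$. Since $\ln\cosh z$ is comparable to $\min\{z^2,z\}$ for $z\ge0$, Theorem 3.6 gives the assertion.

(ii) Put $\varepsilon=\frac1{k+1}$ and $Vw=\frac12Tw+\frac12Uw$. The mapping $V$ is nonexpansive and fixes $p$. Run (1) for the pair $(V,\mathrm{Id})$ with the parameters (2). By (6), after $\lceil24K/\varepsilon\rceil$ rounds we have a point $w_0$ with $d(w_0,Vw_0)\le\varepsilon/3$. Continue with $w_{i+1}=Vw_i$, so that $d(w_i,w_{i+1})\le\varepsilon/3$ for all $i$.

Set
$$\kappa=\varepsilon^2/25,\qquad J=75(k+1)^2+1,\qquad Q=\lceil\log_2J\rceil,\qquad N=QJ+2^Q.$$
Then $J\kappa>3$ and $N=O((k+1)^2\ln(k+2))$. Suppose, for a contradiction, that $\rho(w_i)>\varepsilon$ for all $i\le N$. For these indices, $e_i:=\frac12d(Tw_i,Uw_i)>2\varepsilon/3$, and so $\ln(1+e_ie_j/10)\ge\kappa$ whenever $i,j\le N$.

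We shall use the following fact: if $a,b\ge0$, $\lambda\ge1$ and $\cosh a\ge\lambda\cosh b$, then $a\ge b+\ln\lambda$. Together with (10) and $\cosh e_i\ge1+e_i^2/10$, it gives
$$d(p,w_{i+1})\le d(p,w_i)-\kappa\qquad(i\le N).\tag{11}$$
We claim also that, for $i,j\le N$,
$$d(w_{i+1},w_{j+1})\ge3\quad\Longrightarrow\quad d(w_{i+1},w_{j+1})\le d(w_i,w_j)-\kappa.\tag{12}$$

To prove (12), put $m=w_{i+1}$, $m'=w_{j+1}$ and $\ell=d(m,m')\ge3$. By symmetry, assume that $d(p,m)\ge d(p,m')$; in particular $m\ne p$. Let $\phi$ be the angle at $m$ between the directions to $p$ and $m'$. The law of cosines gives $\cos\phi\ge\tanh(\ell/2)>\sqrt3/2$, so $\phi\le\pi/6$.

Let $\xi$ be the unit tangent vector at $m$ pointing to $Tw_i$, and let $\xi'$ be the one at $m'$ pointing to $Tw_j$. Denote by $\psi$ the angle between $\xi$ and the direction to $p$. Convexity of $d(p,\cdot)$ gives
$$d(p,m)+e_i|\cos\psi|\le\max\{d(p,Tw_i),d(p,Uw_i)\}\le d(p,w_i)\le d(p,m)+\varepsilon/3.$$
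Thus $|\cos\psi|\le\frac12$. The angle $\theta$ between $\xi$ and the direction to $m'$ therefore lies in $[\pi/6,5\pi/6]$. Splitting $\xi,\xi'$ into components tangent and normal to $[m,m']$ and applying the Cauchy–Schwarz inequality, we find
$$|\langle\xi,\xi'\rangle|\le(\cos^2\theta\cosh^2\ell+\sin^2\theta)^{1/2}\le\tfrac9{10}\cosh\ell.$$
The points $Tw_i,Uw_i$ are $m\cosh e_i\pm\xi\sinh e_i$, and likewise for $j$. By nonexpansiveness,
$$\begin{aligned}\cosh d(w_i,w_j)&\ge\tfrac12\cosh d(Tw_i,Tw_j)+\tfrac12\cosh d(Uw_i,Uw_j)\\&=\cosh\ell\cosh e_i\cosh e_j-\langle\xi,\xi'\rangle\sinh e_i\sinh e_j\\&\ge(1+e_ie_j/10)\cosh\ell.\end{aligned}$$
This proves (12).

Finally, we show by induction on $q\le Q$ that
$$d(w_i,w_{i+2^q})\le3\qquad\text{for all }i\ge qJ.$$
The case $q=0$ is clear. Assume the statement for some $q<Q$. The sequence $a_i=d(w_i,w_{i+2^{q+1}})$ is nonincreasing, and $a_{qJ}\le6$. If $a_{(q+1)J}>3$, then (12) applies at each of the $J$ preceding steps and gives $a_{(q+1)J}\le6-J\kappa<3$. This is impossible, so the induction is complete.

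For $q=Q$ we obtain $d(w_{QJ},w_N)\le3$. But (11) gives $d(w_{QJ},w_N)\ge2^Q\kappa>3$, a contradiction. ∎

By Lemma 2.6(ii), a hull method in $\mathbb H$ needs at least $K(k+1)-1$ rounds in the worst case. By Theorem 3.3(ii) with $K=1$, it also needs at least $c_0^2(k+1)^2-1$ rounds. The method in Proposition 3.7(ii) is therefore optimal up to constants and the logarithm. We do not know whether the logarithm is necessary.
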